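# Sharp bounds on the accuracy gained from a larger regularization parameter in Plug-and-Play with proximal denoiser

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-Play (PnP) proximal gradient descent with a proximal denoiser was first proved to converge for regularization parameters $\lambda L_f<1$. The relaxed algorithm $\alpha$PGD of Hurault, Chambolle, Leclaire and Papadakis, and several later methods, enlarge this range in order to restore images more accurately. We determine how much accuracy can be gained in this way. Let the denoiser be the exact MMSE denoiser of the prior, assumed nonexpansive, and let $\kappa$ be the condition number of the data-fidelity term. Removing the constraint $\lambda L_f\le1$ divides the mean squared error by at most $(\kappa+1)/2$. This constant is exact, even when the noise level and the relaxation of the denoiser are optimally tuned. A factor $(\kappa+3)/4$ can remain beyond the whole range certified for $\alpha$PGD. No bounded range suffices: for each $\lambda_0\ge1/L_f$ we build a log-concave prior on which PnP is almost Bayes optimal at $\lambda_0$, and loses a factor of order $\kappa$ at every tuning a fixed relative distance away.

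## 1 Introduction

We study the accuracy of PnP methods [17] that compute a stationary point of

$$F(x)=\lambda f(x)+\phi(x),\qquad f(x)=\tfrac12\|Ax-y\|^2. \tag{1}$$

Here $y=Ax^*+\nu\xi$ is an observation of an image $x^*\in\mathbb R^n$, the noise $\xi$ is standard Gaussian, and $\operatorname{Prox}_\phi$ is a denoiser. We write $L_f$ for the largest eigenvalue of $H=A^TA$ and $\kappa<\infty$ for its condition number.

### 1.1 Admissible regularization parameters

A proximal denoiser $D_\sigma=\operatorname{Id}-\nabla g_\sigma$ fixes the stepsize of Proximal Gradient Descent (PGD), so that convergence restricts $\lambda$. The condition of [8] is $\lambda L_f<1$. For $M$-weakly convex $\phi$, Hurault, Chambolle, Leclaire and Papadakis [6] obtain $\lambda L_f+M<2$ for PGD and $\lambda L_fM<1$ for their algorithm $\alpha$PGD. They reach any $\lambda$ by relaxing the denoiser with a parameter $\gamma$, which changes $\phi$. They report gains of up to $0.64$ dB, and suggest that this relaxation explains the remaining gap to the best methods.

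The restriction on $\lambda$ has since been addressed with Douglas–Rachford splitting [7], an inexact proximal method [13] and a relaxed primal-dual method [16]. The last work reports further gains beyond the range of $\alpha$PGD. In all these works, the benefit of a larger $\lambda$ is measured experimentally.

### 1.2 Accuracy of Plug-and-Play estimators

Denoisers are trained to approach the minimum mean squared error (MMSE) denoiser. This denoiser is a proximal operator [4], and PnP converges with it [19]. The error of PnP has been analysed for linear denoisers [3], and bounded in terms of the noise and of the denoiser's performance [18]. Liu [10] quantifies the failure of a single regularizer to reproduce posterior means at two noise levels. We know of no earlier bound on the error that is due to the restriction on $\lambda$.

### 1.3 Contributions and outline

In Section 2, we define $R_\Lambda$, the smallest error of PnP over all $\sigma$, all $\gamma$ and all $\lambda\le\Lambda/L_f$. It depends only on the fixed points, so our results apply to all the algorithms above.

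In Section 3, we show that $\lambda L_f=1$ is within a factor $(\kappa+1)/2$ of the Bayes error when the denoiser is nonexpansive (Theorem 1). Under the weaker assumption of [6], the factor is at most $64\kappa^2$ (Theorem 2).

In Section 4, we prove our main results, which are lower bounds. Theorem 3 gives

$$\sup R_1/R_\infty=(\kappa+1)/2$$

over nonexpansive problems. It also determines, within a factor $2$, what can be gained beyond $\alpha$PGD with any relaxation $\gamma$. Theorem 4 shows that doubling $\Lambda$ can divide the error by a factor of order $\kappa$, however large $\Lambda$ already is.

## 2 Relaxed MMSE Denoiser

### 2.1 MMSE denoiser

Let $x^*$ have a law $p$ with finite second moment. We set

$$g_\sigma(z)=-\sigma^2\log\int e^{-\|x-z\|^2/2\sigma^2}p(dx),\qquad D_\sigma=\operatorname{Id}-\nabla g_\sigma. \tag{2}$$

The measure $p_z\propto e^{-\|x-z\|^2/2\sigma^2}p$ has mean $D_\sigma(z)$ and covariance $\sigma^2\nabla D_\sigma(z)$. Let $L_{g_\sigma}$ be the Lipschitz constant of $\nabla g_\sigma$. Under the assumption $L_{g_\sigma}<1$ of [6], $D_\sigma$ is a diffeomorphism of $\mathbb R^n$ and $D_\sigma=\operatorname{Prox}_{\phi_\sigma}$, where

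$$\phi_\sigma(D_\sigma(z))=g_\sigma(z)-\tfrac12\|z-D_\sigma(z)\|^2,\qquad \nabla\phi_\sigma=D_\sigma^{-1}-\operatorname{Id}.$$

We write $m_\rho$ and $C_\rho$ for the mean and covariance of a probability measure $\rho$, and $\mathrm{KL}$ for the Kullback–Leibler divergence. The following formula is familiar from mean-field inference with separable priors, see e.g. [9].

**Proposition 1 (Variational form of the regularizer).** *If $L_{g_\sigma}<1$, then*

$$\phi_\sigma(x)=\min\big\{\sigma^2\mathrm{KL}(\rho|p)+\tfrac12\operatorname{tr}C_\rho\ :\ m_\rho=x\big\}. \tag{3}$$

*Proof.* Let $z=D_\sigma^{-1}(x)$ and $m_\rho=x$. Then

$$\sigma^2\mathrm{KL}(\rho|p_z)=\sigma^2\mathrm{KL}(\rho|p)+\tfrac12\operatorname{tr}C_\rho+\tfrac12\|x-z\|^2-g_\sigma(z).$$

The left side is nonnegative and vanishes at $\rho=p_z$. ∎

### 2.2 Prox-PnP estimators

A *tuning* is a triple $\theta=(\lambda,\sigma,\gamma)\in(0,\infty)^2\times(0,1]$. The relaxed denoiser is $D^\gamma_\sigma=\operatorname{Id}-\gamma\nabla g_\sigma$. A *Prox-PnP estimator* is a measurable function $\hat x$ of $y$ such that

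$$\hat x=D_\sigma^\gamma\big(\hat x-\lambda\nabla f(\hat x)\big). \tag{4}$$

If $g_\sigma$ is convex and $L_{g_\sigma}<1$, then (1) is strongly convex, so $\hat x$ exists and is unique. In general, we let $R(\theta)$ be the infimum of $\mathbb E\|\hat x-x^*\|^2$ over all such estimators. Lower bounds on $R(\theta)$ thus hold for any initialization. With $\bar x=\mathbb E[x^*|y]$, we always have

$$R(\theta)\ge\mathrm{MMSE}:=\mathbb E\|\bar x-x^*\|^2.$$

For $\Lambda\in[1,\infty]$, let $R_\Lambda=\inf\{R(\theta):\lambda L_f\le\Lambda\}$. Corollaries 1–3 of [6] use the constant $M^\gamma=\gamma L_{g_\sigma}/(1+\gamma L_{g_\sigma})$, with $L_{g_\sigma}<1$. We denote by $R_{\rm PGD}$ and $R_{\alpha\rm PGD}$ the infima of $R(\theta)$ over the ranges they certify, which are respectively

$$\lambda L_f+M^\gamma<2\qquad\text{and}\qquad\lambda L_fM^\gamma<1.$$

We call a problem $(p,A,\nu)$ *nonexpansive* if $g_\sigma$ is convex and $L_{g_\sigma}<1$ for all $\sigma\ge\nu/\sqrt{L_f}$. Let $\mathcal N_\kappa$ be the class of these problems with condition number $\kappa$, in any dimension.

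By rescaling $x^*$ and $y$, **we assume from now on that $L_f=\nu=1$.**

## 3 Accuracy of Prox-PnP-PGD

In this section, we bound the error at $\lambda=1$. Since no tuning beats the MMSE, this also bounds the gain from any larger $\lambda$.

### 3.1 Useful inequalities

We use three classical facts. The first is the Donsker–Varadhan inequality

$$\int\varphi\,d\rho\le\mathrm{KL}(\rho|\pi)+\log\int e^\varphi d\pi. \tag{5}$$

The second is Prékopa's theorem [15]: marginals and convolutions of log-concave functions are log-concave. For the third, let $z_t=x^*+\sqrt t\,\zeta$ with $\zeta$ standard Gaussian, $C_t=\operatorname{Cov}(x^*|z_t)$ and $e(t)=\mathbb E\operatorname{tr}C_t$. With $I$ the mutual information, we have [5, 14]

$$\frac{d}{dt}I(x^*;z_t)=-\frac{e(t)}{2t^2},\qquad e'(t)=\frac{\mathbb E\operatorname{tr}C_t^2}{t^2}. \tag{6}$$

We write $\|x\|_Q^2=\langle x,Qx\rangle$.

### 3.2 Prox-PnP with a strongly convex objective

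**Theorem 1 (Distance to the posterior mean).** *Assume that $L_{g_1}<1$ and that $\phi_1+\frac M2\|\cdot\|^2$ is convex for some $M<1/\kappa$. Let $Q=H-M\operatorname{Id}$. For the tuning $(1,1,1)$ and every $y$,*

$$\|\hat x-\bar x\|_Q^2\le\tfrac12\operatorname{tr}\big((\operatorname{Id}-H)\operatorname{Cov}(x^*|y)\big). \tag{7}$$

*Consequently,*

$$R(1,1,1)\le\Big(1+\frac{\kappa-1}{2(1-\kappa M)}\Big)\mathrm{MMSE}.$$

*On $\mathcal N_\kappa$ one can take $M=0$, and the factor is $(\kappa+1)/2$.*

*Proof.* Let $G=\operatorname{Id}-H\succeq0$, and let $\pi\propto e^{-f}p$ be the posterior. Since $\int f\,d\rho=f(m_\rho)+\frac12\operatorname{tr}(HC_\rho)$, Proposition 1 gives a constant $c_y$ such that

$$F(x)=c_y+\min_{m_\rho=x}\big\{\mathrm{KL}(\rho|\pi)+\tfrac12\operatorname{tr}(GC_\rho)\big\}.$$

We bound $\mathrm{KL}(\rho|\pi)$ from below with a Gaussian linearization, as in [1]. Set

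$$h_1(b)=\log\int e^{\langle b,x\rangle-\|x\|^2/2}dp,\qquad h_H(b)=\log\int e^{\langle b,x\rangle-\|x\|_H^2/2}dp.$$

We have $\nabla h_1=D_1$, so $\nabla^2h_1\preceq(1-M)^{-1}\operatorname{Id}$. By Fubini's theorem,

$$e^{h_H(Q^{1/2}b)-\|b\|^2/2}=(2\pi)^{-n/2}\int e^{h_1(Q^{1/2}b+G^{1/2}\zeta)-\|b\|^2/2-\|\zeta\|^2/2}\,d\zeta .$$

The map $(b,\zeta)\mapsto Q^{1/2}b+G^{1/2}\zeta$ has squared norm $\|Q+G\|=1-M$. The integrand is therefore jointly log-concave, and Prékopa's theorem gives $\nabla^2h_H\preceq Q^{-1}$. Expanding $h_H$ at $A^Ty$, we get for all $b$

$$\log\int e^{\langle b,x-\bar x\rangle}d\pi\le\tfrac12\|b\|^2_{Q^{-1}}.$$

With $b=Q(m_\rho-\bar x)$, inequality (5) yields $\mathrm{KL}(\rho|\pi)\ge\frac12\|m_\rho-\bar x\|_Q^2$. Hence $F(\hat x)\ge c_y+\frac12\|\hat x-\bar x\|_Q^2$.

Finally, $\hat x$ minimizes $F$ and $\nabla^2F\succeq Q$. Taking $\rho=\pi$ at the point $\bar x$, we obtain

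$$c_y+\tfrac12\operatorname{tr}(GC_\pi)\ge F(\bar x)\ge F(\hat x)+\tfrac12\|\hat x-\bar x\|_Q^2\ge c_y+\|\hat x-\bar x\|_Q^2.$$

This is (7). The risk bound follows from $Q\succeq(1/\kappa-M)\operatorname{Id}$, from $G\preceq(1-1/\kappa)\operatorname{Id}$, and from $\mathbb E\|\hat x-x^*\|^2=\mathrm{MMSE}+\mathbb E\|\hat x-\bar x\|^2$. ∎

### 3.3 Prox-PnP with a nonconvex objective

When $M>1/\kappa$, the objective may have several stationary points. Its global minimizers still satisfy a dimension-free bound.

**Theorem 2 (Weakly convex regularizers, proof in Appendix A).** *Let $0<L\le1$. Assume that $L_{g_\sigma}<1$ and that $D_\sigma$ is $(1+L)$-Lipschitz for $1\le\sigma^2\le8\kappa$. Then any measurable global minimizer $\hat x$ of $f+\phi_{\sqrt2}$ satisfies*

$$\mathbb E\|\hat x-x^*\|^2\le8\kappa\Big(1+\frac{(8\kappa)^L-1}{L}\Big)\mathrm{MMSE}.$$

The assumption $L_{g_\sigma}<1$ always allows $L=1$, which gives $R_1\le64\kappa^2\,\mathrm{MMSE}$.

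## 4 Lower Bounds for a Bounded Regularization Parameter

Our examples contain many pixels whose common variance is set by one poorly observed pixel. The denoiser infers this variance from the energy of its input. At a fixed point (4), that energy generally differs from the one seen in training, so the denoiser displaces the poorly observed pixel. The data term resists only with strength $1/\kappa$.

A similar bias of modes is well known in hierarchical variance models [11, 12]. The task here is to produce it for all unwanted tunings at once, while sparing one.

### 4.1 Scale-mixture priors

The operator $A$ is diagonal. A pixel has *noise variance* $s\in[1,\kappa]$ if its entry in $A$ is $s^{-1/2}$. An integer $d$ tends to infinity while all other parameters stay fixed.

A *block* consists of a compact interval $U$ with $0$ in its interior, a number $a>0$, and finitely many *fibres*. Fibre $i$ has a weight $\beta_i>0$, a slope $k_i$, a variance $v_i$ and a noise variance $s_i$. We require $v_i(u):=v_i(1+k_iu)>0$ on $U$. The block is sampled as follows.

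- Draw $u\in U$ with density proportional to $e^{-adu^2/2}$.
- The *scale pixel* equals $\sqrt{\kappa d}\,u$ and has noise variance $\kappa$.
- Given $u$, fibre $i$ consists of $d_i=\lceil\beta_id\rceil$ independent pixels with law $N(0,v_i(u))$ and noise variance $s_i$.

Given $\varepsilon>0$ and $S>1$, let $p_0$ be the product of finitely many blocks and of three factors with noise variance $1$:

- $d^2$ pixels equal to zero;
- a fibre with slope $0$, weight $\varepsilon$ and variance $S$;
- a fibre with slope $0$, weight $\varepsilon S$ and variance $1/S$.

The prior is $p=p_0*N(0,d^{-2}\operatorname{Id})$. We describe a tuning by the three positive numbers

$$r=\frac{\gamma\sigma^2}{\lambda},\qquad w=\sigma^2+d^{-2},\qquad\chi=\frac wr-\lambda. \tag{8}$$

A block is *stable at level* $w\in[0,\infty]$ if

$$a>\frac12\sum_i\beta_i\max_{u\in U}\frac{k_i^2v_i^2}{(v_i(u)+w)^2}. \tag{9}$$

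It is then stable at all higher levels. For $0<r<\infty$, define

$$\Gamma(u)=2(1+ra)u+\sum_i\beta_ik_i\,rv_i\left[\frac1{v_i(u)+w}-\frac{v_i+s_i}{(v_i(u)+rs_i)^2}\right]. \tag{10}$$

Condition (9) implies $\Gamma'\ge2$. The *displacement* $u^*$ of the block is the minimizer on $U$ of a primitive of $\Gamma$. Finally, let $B=\sum\beta_iv_is_i/(v_i+s_i)$, where the sum runs over all fibres.

**Proposition 2 (Asymptotic risk, proof in Appendix B).**

*(i) $\mathrm{MMSE}/d\to B$.*

*(ii) We have $L_{g_\sigma}\ge\sigma^2/(\sigma^2+d^{-2})$. If all blocks are stable at level $w_0$, then for large $d$ and all $\sigma^2\ge w_0$, equality holds and $g_\sigma$ is convex.*

*Now take Prox-PnP estimators along a sequence $d\to\infty$, with parameters $(r_d,w_d,\chi_d)\to(r,w,\chi)\in[0,\infty]^3$. Let $\mathcal R_d=\mathbb E\|\hat x-x^*\|^2/d$.*

*(iii) If $\chi>0$ or $r\notin(1/S,S)$, then $\liminf\mathcal R_d\ge\varepsilon S/4$.*

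*(iv) Otherwise, $\liminf\mathcal R_d\ge B+\kappa(u^*)^2$ for each block that is stable at level $w$. If all blocks are stable at this level, then*

$$\mathcal R_d\to\kappa\sum_{\rm blocks}(u^*)^2+\sum_{\rm fibres}\beta_i\frac{r^2s_i^2v_i+v_i(u^*)^2s_i}{(v_i(u^*)+rs_i)^2}. \tag{11}$$

Since $[0,\infty]^3$ is compact, this proposition controls all tunings, including those that depend on $d$.

### 4.2 The exact gain

**Theorem 3 (Price of a bound on $\lambda$).** *Let $\kappa>1$, $1\le\Lambda<\infty$ and $\eta>0$. There is a problem in $\mathcal N_\kappa$ such that*

$$R_\infty\le(1+\eta)\,\mathrm{MMSE},\qquad R_\Lambda\ge\Big(1+\frac{\kappa-1}{2\Lambda}-\eta\Big)\mathrm{MMSE}.$$

*For $\Lambda=2$, the lower bound also holds for $R_{\alpha\rm PGD}$.*

*Proof.* Let $\psi=2\Lambda\kappa/(\kappa-1)$, let $\varepsilon$ be small and let $S=\varepsilon^{-2}$. Constants in $O(\varepsilon)$ depend only on $\kappa$ and $\Lambda$. We will choose $w_0\le1/(8S^2)$ small in terms of $\varepsilon$, and then $v$ small in terms of both. We use three blocks with one fibre each.

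| Block | $U$ | $a$ | weight | slope | variance | noise variance |
|---|---|---|---|---|---|---|
| 1 | $[-1+\varepsilon,1]$ | $\sqrt v$ | $\psi/v$ | $1$ | $v$ | $\kappa$ |
| 2 | $[-\varepsilon^2/4,1]$ | $\sqrt v$ | $\varepsilon/v$ | $2/\varepsilon^2$ | $v$ | $1$ |
| 3 | $[-1,1]$ | $S$ | $256S$ | $1/16$ | $w_0$ | $1$ |

Block 3 is stable at level $0$. Blocks 1 and 2 are stable at level $w_0$ for small $v$, because the right side of (9) is at most a constant times $v$. By Proposition 2(ii), the problem belongs to $\mathcal N_\kappa$ for large $d$. Moreover, $B=\psi+O(\varepsilon)$.

Let $v\to0$ in (10). The convergence is uniform in $u\in U$, $r\in[1/S,S]$ and $w\ge w_0$. Since $\Gamma'\ge2$, the displacements also converge uniformly:

$$u_1^*\to\operatorname{Proj}_{U_1}\Big(\frac\psi2\Big(\frac1{r\kappa}-\frac rw\Big)\Big),\qquad u_2^*\to\operatorname{Proj}_{U_2}\Big(\frac1\varepsilon\Big(\frac1r-\frac rw\Big)\Big). \tag{12}$$

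*A good tuning.* Take $\theta=(1/\varepsilon,1/\varepsilon,1)$, for which $(r,w,\chi)=(\varepsilon^{-1},\varepsilon^{-2},0)$ in the limit. The limits in (12) are $-\Lambda\varepsilon$ and $0$. In (11), the fibres of blocks 1 and 2 contribute $\psi+\varepsilon$ as $v\to0$. The two fibres of slope $0$ contribute at most $4\varepsilon$. The contribution of block 3 tends to $0$ with $w_0$, because $|u_3^*|\le|\Gamma(0)|/2\to0$. Thus

$$\limsup R_\infty/d\le\psi+O(\varepsilon).$$

*Tunings with $\lambda\le\Lambda$.* Consider a sequence as in Proposition 2. In case (iii), $\liminf\mathcal R_d\ge1/(4\varepsilon)\ge\psi+\kappa$. Otherwise $\chi=0$, $r\in(1/S,S)$ and $w/r=\lim\lambda_d\le\Lambda$. We show that some block has $|u^*|\ge1-O(\varepsilon)$.

- Suppose that $w\le w_0$. For block 3,
$$\Gamma(-1)\ge-2-2rS+16rS\big(\tfrac12-2w_0S^2\big)\ge-2+2rS\ge0,$$
so $u_3^*=-1$.
- Suppose that $w>w_0$ and $1/r-r/w\ge\varepsilon$. Then the limit of $u_2^*$ in (12) is $1$.
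- Suppose that $w>w_0$ and $1/r-r/w<\varepsilon$. Then
$$\frac rw-\frac1{r\kappa}\ge\frac1\Lambda\Big(1-\frac1\kappa\Big)-\varepsilon=\frac2\psi-\varepsilon,$$
so $u_1^*\le-1+O(\varepsilon)$.

By Proposition 2(iv), $\liminf R_\Lambda/d\ge\psi+\kappa-O(\varepsilon)$. Since $\kappa/\psi=(\kappa-1)/(2\Lambda)$, both inequalities follow for small $\varepsilon$ and large $d$.

*Tunings certified for $\alpha$PGD.* By Proposition 2(ii) and (8), these tunings satisfy

$$\lambda<1+\frac1{\gamma L_{g_\sigma}}\le1+\frac{w}{\gamma\sigma^2}=2+\frac\chi\lambda.$$

Hence $\chi_d\to0$ forces $\limsup\lambda_d\le2$, and the same argument applies with $\Lambda=2$. ∎

The last step explains why relaxing the denoiser does not help here. It certifies values of $\lambda$ above $2$ only by keeping $\chi$ away from $0$, and noise then remains on pixels that should be almost zero.

The tuning $(1,1,1)$ lies in all the ranges considered. Theorems 1 and 3 thus give the following result.

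**Corollary 1 (Largest possible gain).** *For every $\kappa>1$,*

$$\sup_{\mathcal N_\kappa}\frac{R_1}{R_\infty}=\sup_{\mathcal N_\kappa}\frac{R_1}{\mathrm{MMSE}}=\frac{\kappa+1}2,\qquad\frac{\kappa+3}4\le\sup_{\mathcal N_\kappa}\frac{R_{\alpha\rm PGD}}{R_\infty}\le\frac{\kappa+1}2.$$

### 4.3 No bounded range is sufficient

The bound of Theorem 3 decreases with $\Lambda$, and its prior is log-concave only after smoothing. The next theorem removes both limitations, at the cost of an absolute constant.

**Theorem 4 (Every value of $\lambda$ can be necessary, proof in Appendix C).** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge2$, $\lambda_0\ge1$ and $\eta>0$. Set $\theta_0=(\lambda_0,\sqrt{\lambda_0},1)$ and*

$$\delta(\theta)=\min\Big\{1,\ \Big|\frac\lambda{\lambda_0}-1\Big|+\Big|\frac{\sigma^2}{\lambda_0}-1\Big|+1-\gamma\Big\}.$$

*There is a problem in $\mathcal N_\kappa$ with a log-concave prior, and with $\frac{\sigma^2}{\sigma^2+\eta}\le L_{g_\sigma}<1$ for all $\sigma>0$, such that*

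$$R(\theta_0)\le(1+\eta)\,\mathrm{MMSE},\qquad R(\theta)\ge c\,\kappa\,\delta(\theta)^2\,\mathrm{MMSE}\quad\text{for every tuning }\theta.$$

**Corollary 2 (Separations between ranges).** *Let $\kappa\ge2$ and $1\le\Lambda<\infty$. Each of the following inequalities holds for some problem in $\mathcal N_\kappa$ with a log-concave prior:*

$$\text{(i) }R_\Lambda\ge\frac{c\kappa}8R_{2\Lambda},\qquad\text{(ii) }R_{\rm PGD}\ge\frac{c\kappa}{800}R_{\alpha\rm PGD},\qquad\text{(iii) }R_\infty\ge\frac{c\kappa}{12}\mathrm{MMSE}.$$

*By Theorem 1, the order $\kappa$ is optimal in all three.*

*Proof.* We take $\eta=1/10$.

(i) Take $\lambda_0=2\Lambda$. Then $\delta(\theta)\ge1/2$ whenever $\lambda\le\Lambda$.

(ii) Take $\lambda_0=7/4$. Since $M^\gamma<1/2$, the tuning $\theta_0$ is certified for $\alpha$PGD. If $\delta(\theta)\le1/20$, then $\lambda\ge1.66$ and $\gamma L_{g_\sigma}\ge0.85$, so that $\lambda+M^\gamma>2$. All tunings certified for PGD therefore have $\delta>1/20$.

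(iii) Take independent copies of the problems with $\lambda_0=1$ and $\lambda_0=3$, in such numbers that each group carries at least a third of the MMSE. Fixed points are unique, so the risks add up. Every tuning has $\delta\ge1/2$ for one of the two groups. ∎

*Remark.* In Theorem 4 the regularizer is convex, so $M^\gamma$ overestimates its weak convexity constant. The loss of order $\kappa$ persists if the condition $\lambda M<1$ is read with the true constant. Take $\lambda_0=4$ and append one pixel with prior $\frac12N(-4,4)+\frac12N(4,4)$ and noise variance $1$. With $t=4/(4+\sigma^2)$, the derivative of its denoiser has infimum $t$ and maximum $5t-4t^2<2$, so $L_{g_\sigma}<1$ still holds. At $\theta_0$ the true constant is now $M=1/3$, so $\lambda M>1$ on a fixed neighbourhood of $\theta_0$. This pixel adds $O(1)$ to $R(\theta_0)$ and to the MMSE, which are both of order $d$.

## 5 Conclusion

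For exact nonexpansive MMSE denoisers, leaving the range $\lambda L_f\le1$ gains at most $10\log_{10}\frac{\kappa+1}2$ dB, and this value cannot be lowered. The step from PGD to $\alpha$PGD can gain a factor of order $\kappa$, and so can every further doubling of the range. Relaxing the denoiser does not replace a larger range.

Our examples are high-dimensional worst cases and do not predict the gain on natural images. The exact constant for $\Lambda>1$ remains open. For general weakly convex regularizers, a gap also remains between our lower bound of order $\kappa$ and the order $\kappa^{1+L}$ of Theorem 2.

## A Proof of Theorem 2 (Weakly convex regularizers)

The argument adapts PAC-Bayesian localization [2]. Let $T=8\kappa$, $z_1=x^*+\zeta$ and $z_T=z_1+\sqrt{T-1}\,\zeta'$, where $\zeta,\zeta'$ are standard Gaussian and independent of everything else. Let $\rho_1$ and $\rho_T$ be the laws of $x^*$ given $z_1$ and given $z_T$. Define

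$$\mathcal J(\rho)=f(m_\rho)-f(x^*)+2\mathrm{KL}(\rho|\rho_T)+\tfrac12\operatorname{tr}C_\rho-\frac1T\int\big(\|x-z_T\|^2-\|x^*-z_T\|^2\big)d\rho .$$

This differs from $f(m_\rho)+2\mathrm{KL}(\rho|p)+\frac12\operatorname{tr}C_\rho$ by a term that does not depend on $\rho$. Let $\hat\rho$ attain (3) at $\hat x$, with $\sigma^2=2$. Since $\hat x$ is a global minimizer, $\mathcal J(\hat\rho)\le\mathcal J(\rho_1)$.

*Upper bound on $\mathcal J(\rho_1)$.* The last term has mean zero, because $\rho_1$ is the law of $x^*$ given $(z_1,z_T)$. We have $\mathbb E[f(m_{\rho_1})-f(x^*)]\le e(1)/2$ and $\mathbb E\,\mathrm{KL}(\rho_1|\rho_T)=I(x^*;z_1)-I(x^*;z_T)$. Moreover $C_t\preceq(1+L)t\operatorname{Id}$, so (6) gives $e'(t)\le(1+L)e(t)/t$, and thus $e(t)\le t^{1+L}e(1)$ on $[1,T]$. Therefore

$$\mathbb E\mathcal J(\rho_1)\le e(1)+\int_1^T\frac{e(t)}{t^2}dt\le\Big(1+\frac{T^L-1}L\Big)e(1).$$

*Lower bound on $\mathcal J(\hat\rho)$.* Let $\Delta=\hat x-x^*$ and

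$$\varphi(x)=\tfrac12\langle\xi,A(x-x^*)\rangle-\tfrac18\|x-x^*\|_H^2,\qquad Z=\int e^\varphi d\rho_T.$$

Integrating over $\xi$ gives $\mathbb EZ=1$. Using (5) and $f(\hat x)-f(x^*)=\frac12\|\Delta\|_H^2-\langle\xi,A\Delta\rangle$, we get

$$\begin{aligned}\mathcal J(\hat\rho)&\ge\tfrac14\|\Delta\|_H^2-\tfrac1T\|\Delta\|^2+\big(\tfrac14-\tfrac1T\big)\operatorname{tr}C_{\hat\rho}+\tfrac2T\langle\Delta,z_T-x^*\rangle-2\log Z\\&\ge\tfrac1T\|\Delta\|^2+\tfrac2T\langle\Delta,z_T-x^*\rangle-2(Z-1).\end{aligned}$$

The inner product has mean zero given $(x^*,\xi)$. Hence $\mathbb E\|\Delta\|^2\le T\,\mathbb E\mathcal J(\rho_1)$. Finally $e(1)\le\mathrm{MMSE}$, because $Az_1+(\operatorname{Id}-AA^T)^{1/2}\xi$ has the same law as $y$ given $x^*$. ∎

## B Proof of Proposition 2 (Asymptotic risk)

Let $b=A^{-1}y$. A subscript $i$ denotes restriction to fibre $i$, and a subscript "sc" denotes the scale pixel of a block.

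We use the following fact. Let $u$ have a density proportional to $e^{-V}$ on $U$, with $V''\ge K>0$ and mode $u_0$. Integration by parts gives

$$K\,\mathbb E(u-u_0)^2\le\mathbb E[V'(u)(u-u_0)]\le1. \tag{13}$$

In particular, $\mathbb Eu^2\le1/(ad)$ under the prior, so $x^*_{\rm sc}$ and $b_{\rm sc}$ have bounded second moments.

**(i)** Reveal the variables $u$ and the added $N(0,d^{-2}\operatorname{Id})$ term. The fibres are then Gaussian. Any estimator therefore has expected error on the fibres at least

$$\sum_id_i\,\mathbb E\frac{v_i(u)s_i}{v_i(u)+s_i}=Bd+o(d). \tag{14}$$

The estimator equal to $\frac{v_i}{v_i+s_i}b_i$ on the fibres and to $0$ elsewhere has total error $Bd+o(d)$.

**(ii)** Let $D^0$ be the MMSE denoiser of $p_0$ at noise variance $w=\sigma^2+d^{-2}$. By (2),

$$\nabla g_\sigma=\frac{\sigma^2}w(\operatorname{Id}-D^0). \tag{15}$$

Thus $\nabla^2g_\sigma\preceq\frac{\sigma^2}w\operatorname{Id}$, with equality on the zero pixels. It remains to prove convexity.

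Add Gaussian noise of variance $w_0$ to the fibres of a block. Up to a constant, the negative log-density becomes

$$W_{w_0}(u,z)=\frac{ad}2u^2+\sum_i\Big[\frac{d_i}2\log(v_i(u)+w_0)+\frac{\|z_i\|^2}{2(v_i(u)+w_0)}\Big].$$

The last terms are jointly convex in $(u,z)$. By (9), for large $d$ the sum of the other terms has second derivative at least $c'd$, for some $c'>0$. Further Gaussian convolutions preserve log-concavity, so $g_\sigma$ is convex for $\sigma^2\ge w_0$.

**(iii)** Given a fixed point, set $z=\hat x-\lambda\nabla f(\hat x)$, $m=D^0(z)$ and $q=(z-m)/w_d$. By (4), (8) and (15), we have $z-\hat x=r_d\lambda q$. On a pixel with noise variance $s$, we also have $z-\hat x=\lambda(b-\hat x)/s$. Hence

$$\hat x=m+r_d\chi_dq,\qquad b=m+r_d(s+\chi_d)q. \tag{16}$$

If $m=\tilde vq$ on this pixel for some $\tilde v\ge0$, then

$$q=\frac b{\tilde v+r_d(s+\chi_d)},\qquad\hat x=\omega b,\qquad\omega=\frac{\tilde v+r_d\chi_d}{\tilde v+r_d(s+\chi_d)}. \tag{17}$$

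This applies to the three factors outside the blocks, with $\tilde v=0$, $S$ and $1/S$. Their error per pixel is at least $(1-\omega)^2\tilde v+\omega^2$.

If $\chi>0$, the $d^2$ zero pixels give $\mathcal R_d\to\infty$. Now let $\chi=0$. If $r\ge S$, then $\lim(1-\omega)\ge1/2$ on the fibre of variance $S$. If $r\le1/S$, then $\lim\omega\ge1/2$ on the fibre of variance $1/S$. In both cases $\liminf\mathcal R_d\ge\varepsilon S/4$.

**(iv)** Fix a block that is stable at level $w$. In probability,

$$\frac{\|x_i^*\|^2}{d_i}\to v_i,\quad\frac{\|b_i-x_i^*\|^2}{d_i}\to s_i,\quad\frac{\langle x_i^*,b_i-x_i^*\rangle}{d_i}\to0,\quad\frac{|x^*_{\rm sc}|+|b_{\rm sc}|}{\sqrt d}\to0 .$$

We first consider any deterministic sequence of data with these limits, and any choice of fixed points.

*Concentration.* In the posterior that defines $D^0(z)$, the variable $u$ has a density $\varpi\propto e^{-V}$ on $U=[u_-,u_+]$, where

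$$V(u)=W_{w_d}(u,z)+\frac{(\sqrt{\kappa d}\,u-z_{\rm sc})^2}{2w_d}.$$

Write $[\cdot]$ for the mean under $\varpi$, and $u_d$ for its mode. Since (9) is strict, $V''\ge c'd$ for large $d$. By (13), $[(u-u_d)^2]\to0$. Take a subsequence along which $u_d\to\bar u$. Then $m_{\rm sc}/\sqrt{\kappa d}=[u]\to\bar u$.

The ratio $\varrho_i(u)=(v_i(u_d)+w_d)/(v_i(u)+w_d)$ satisfies $|\varrho_i(u)-1|\le C|u-u_d|$, with $C$ independent of $w_d$. We have

$$m_i=\Big[\frac{v_i(u)}{v_i(u)+w_d}\Big]z_i,\qquad q_i=\Big[\frac1{v_i(u)+w_d}\Big]z_i .$$

Thus (17) holds on fibre $i$, with $\tilde v=[v_i(u)\varrho_i]/[\varrho_i]\to v_i(\bar u)$.

*Identification of $\bar u$.* Differentiating $V$ gives

$$[V']=ad\,[u]-\sqrt{\kappa d}\,q_{\rm sc}+\sum_i\frac{k_iv_i}2\Big(d_i\Big[\frac1{v_i(u)+w_d}\Big]-\|q_i\|^2\frac{[\varrho_i^2]}{[\varrho_i]^2}\Big).$$

By (16), $q_{\rm sc}=(b_{\rm sc}-m_{\rm sc})/(r_d(\kappa+\chi_d))$. Together with (17), this yields $2r_d[V']/d\to\Gamma(\bar u)$.

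On the other hand, $[V']=\varpi(u_-)-\varpi(u_+)$. The density $\varpi$ is nonincreasing on $[u_d,u_+]$. If $\bar u<u_+$, then $\varpi(u_+)\le1/(u_+-u_d)$ stays bounded, and so $\Gamma(\bar u)\ge0$. In the same way, $\bar u>u_-$ implies $\Gamma(\bar u)\le0$. These are the optimality conditions of $u^*$, so $\bar u=u^*$ for every such subsequence.

*Conclusion.* By (16) and (17), the squared errors on the scale pixel and on the fibres, divided by $d$, converge to the corresponding terms of (11). This holds for every data sequence as above, hence in probability.

These normalized errors are bounded in $L^2$, because $\|\hat x_i\|\le\|b_i\|$ and $|\hat x_{\rm sc}|\le\sqrt{\kappa d}\max_U|u|+|b_{\rm sc}|$. Their expectations therefore converge too. Adding the error of the scale pixel to (14) gives the first claim.

For (11), it remains to treat the factors outside the blocks. The fibres of slope $0$ are given by (17). The zero pixels contribute $d\,\chi_d^2/(1+\chi_d)^2+o(1)$ to $\mathcal R_d$. Formula (11) is thus to be read under the condition $d\chi_d^2\to0$. We only apply it to fixed tunings with $\gamma=1$, for which $\chi_d=d^{-2}/r$. ∎

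## C Proof of Theorem 4 (Every value of $\lambda$ can be necessary)

All blocks have $U=[-\frac12,\frac12]$, slopes $k_i=\pm1$, and $a=4\beta$, where $\beta$ is the total weight of the block. They are stable at level $0$, so the prior is log-concave for large $d$ (Appendix B(ii)). The bounds on $L_{g_\sigma}$ follow from Proposition 2(ii).

We call $\Gamma(0)$ the *force* of a block. It equals $\sum_i\beta_ik_iK(v_i,s_i)$, where

$$K(v,s)=\frac{rv}{v+w}-\frac{rv(v+s)}{(v+rs)^2}.$$

Any signed combination of terms $K(v,s)$ thus specifies a block. Since $v_i(u)\ge v_i/2$, differentiating (10) gives

$$\Gamma'\le2+8r\beta+\beta(16r+8)\le2+24(1+r)\beta.$$

Hence $u^*=0$ if the force vanishes, and in general

$$|u^*|\ge\min\Big\{\frac12,\frac{|\Gamma(0)|}{2+24(1+r)\beta}\Big\}. \tag{18}$$

**Step 1: blocks that detect $r\ne1$.** The difference

$$P_v(r):=K(v,2)-K(v,1)=rv\,\frac{(2r-1)v^2+3r^2v+2r^2}{(v+r)^2(v+2r)^2}$$

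does not depend on $w$, and $P_v(1)=\frac v{(v+1)(v+2)}$. We have $P_1(r)=\frac{2r}{(1+r)^2}-\frac{3r}{(1+2r)^2}$, so that $P_1(1)=\frac16$, $|P_1|\le\frac12$ and $|P_1'|\le5$.

Let $\bar P_v=P_v/P_v(1)$ and $I_0=[10^{-3},10^3]$. On $I_0$, the function $\bar P_v$ converges in $C^1$ to $r(2r-1)$ as $v\to\infty$, and to $1/r$ as $v\to0$. The difference of these limits is $(r-1)(2r+1+1/r)$, whose modulus is at least $3|r-1|$. Since $\bar P_v(1)=1$, there is an absolute power of two $v_0>1$ such that

$$|\bar P_{v_0}(r)-\bar P_{1/v_0}(r)|\ge2|r-1|\quad\text{on }I_0. \tag{19}$$

Take $\varepsilon=1$, and let $S\ge\max(\kappa,v_0)$ be a power of two. For each power of two $v\in[1/S,S]$, include the block with four fibres whose force is

$$\frac{P_v(r)-6P_v(1)P_1(r)}{1+v}=\frac{P_v(1)}{1+v}\big(\bar P_v(r)-\bar P_1(r)\big).$$

This force vanishes at $r=1$. For powers of two, $6P_v(1)\le1$, so the block has weight $\beta\le4/(1+v)$. It contributes at most $7v/(1+v)^2$ to $B$, and these contributions are summable.

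We claim that for an absolute $c_1>0$ and every $r\in(1/S,S)$, one of these blocks has

$$|u^*|\ge c_1\min(1,|r-1|). \tag{20}$$

If $r\in I_0$, then (19) gives $|\bar P_v(r)-\bar P_1(r)|\ge|r-1|$ for $v=v_0$ or $v=1/v_0$, and we apply (18).

If $r\notin I_0$, choose $v$ with $v\le r\le2v$. Then

$$P_v(r)\ge rv\,\frac{r^2(1+3v)}{36r^4}\ge\frac{1+v}{72},\qquad|6P_v(1)P_1(r)|\le3\min(v,1/v)\le0.006 .$$

The force is at least $1/144$, and $(1+r)\beta\le8$. Again (18) gives (20).

**Step 2: a block that detects $w\ne\lambda_0$.** Include the block with force

$$K(\lambda_0,1)+3\,\frac{\lambda_0-1}{\lambda_0+1}\,P_1(r).$$

Its weight is at most $7$, and it contributes at most $5$ to $B$. Altogether $1\le B\le B_0$ for an absolute constant $B_0$.

At $r=1$ this force equals $\frac{\lambda_0}{\lambda_0+w}-\frac12$, whose modulus is at least $\frac16\min(1,|w/\lambda_0-1|)$. For fixed $w$, its derivative in $r$ is bounded by $1+2+15=18$. Set

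$$\delta'=\min\{1,|r-1|+|w/\lambda_0-1|\}.$$

If $|r-1|\le\delta'/400$, the modulus of the force is at least $\delta'/12-18\delta'/400\ge\delta'/30$, and we apply (18). Otherwise we apply (20). Thus, for an absolute $c_2>0$ and all $r\in(1/S,S)$ and $w\in[0,\infty]$, some block has

$$|u^*|\ge c_2\delta'. \tag{21}$$

**Step 3: conclusion.** For the tuning $\theta_0$, the limit parameters are $(r,w,\chi)=(1,\lambda_0,0)$. All forces vanish, and (11) gives $R(\theta_0)/d\to B$. With Proposition 2(i), this proves the first inequality for large $d$.

Let $c_3=\min(1/4,c_2^2/9)$ and $c=c_3/(2B_0)$. Suppose that, for infinitely many $d$, some tuning $\theta_d$ satisfies

$$R(\theta_d)<c\kappa\,\delta(\theta_d)^2\,\mathrm{MMSE}.$$

Since $R\ge\mathrm{MMSE}$, we have $\delta(\theta_d)^2>1/(c\kappa)$. Along a subsequence, $\delta(\theta_d)\to\delta>0$ and $(r_d,w_d,\chi_d)\to(r,w,\chi)$. By Proposition 2(i), $\limsup\mathcal R_d\le c_3\kappa\delta^2/2$.

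In case (iii) of Proposition 2, we have $\liminf\mathcal R_d\ge S/4\ge c_3\kappa\delta^2$, a contradiction.

In case (iv), we have $\delta\le3\delta'$. This is clear if $\delta'\ge1/2$. If $\delta'<1/2$, then (8) gives $\sigma_d^2\to w$, $\lambda_d\to w/r$ and $\gamma_d\to1$, and we have $|w/(r\lambda_0)-1|\le2\delta'$. By (21), $\liminf\mathcal R_d\ge\kappa c_2^2\delta^2/9\ge c_3\kappa\delta^2$, which is again a contradiction.

The second inequality therefore holds for all tunings once $d$ is large. ∎
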